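# Sharp Rates for Error Compensated Proximal SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation lets distributed SGD use heavily compressed messages. For regularized problems, Qian, Dong, Richtárik and Zhang proved that error compensated proximal SGD has leading term $O(1/\sqrt{\delta T})$, or $O(1/\sqrt{n\delta T})$ under an extra condition. Here $\delta$ is the compressor parameter, $n$ the number of nodes and $T$ the number of iterations.

We remove $\delta$ from this term, without changing the algorithm, in two standard cases. The term is $O(1/\sqrt{nT})$ for RandK and scaled unbiased compressors with any regularizer. It is $O(1/\sqrt T)$ for TopK with a separable regularizer such as the $L_1$ norm. More generally, we give matching upper and lower bounds on the leading term in six settings. We also give a momentum variant with leading term $O(1/\sqrt{nT})$ for every contraction compressor and every regularizer. It improves the second term of the best published complexity of this kind by a factor $\delta^{-3/2}$.

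## 1. Introduction

When training data are spread over many machines, exchanging gradients can cost more than computing them. We study this issue for the problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f=\frac1n\sum_{\tau=1}^nf^{(\tau)},\qquad f^{(\tau)}=\frac1m\sum_{i=1}^mf_i^{(\tau)}.\tag{1}$$

Node $\tau$ holds the smooth convex losses $f_i^{(\tau)}$, and $\psi$ is proper, closed and convex. Fix a minimizer $x^*$ and a starting point $x^0$, and put

$$R=\|x^0-x^*\|,\qquad\sigma^2=\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x^*)-\nabla f^{(\tau)}(x^*)\|^2.$$

The variance is measured only at $x^*$, and the nodes' data may differ arbitrarily. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 1.1. Gradient compression

**Error compensation.** A node using error compensation [12] adds whatever it failed to transmit to its next message. For $\psi=0$, this confines the effect of compression to lower-order terms [14]. Accelerated methods are also known for $\psi=0$ [3, 5].

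For (1), Qian et al. [10] obtained the leading term $\sigma R/\sqrt{\delta T}$ for proximal SGD, and $\sigma R/\sqrt{n\delta T}$ under Assumption 2.1 or 2.2 below. Their bounds for dual averaging also have $\delta$ in the leading term. Later work turned to dual averaging because the proximal step distorts the stored error [4, 15]. The best published composite bound we know with a $\delta$-free leading term for all contraction compressors is due to Gao et al. [4, Theorem 4.4]. For $L$-smooth local functions with variance at most $\sigma^2$ everywhere, their method reaches accuracy $\epsilon$ in

$$O\left(\frac{\sigma^2R^2}{n\epsilon^2}+\frac{\sqrt L\sigma R^2}{\delta^2\epsilon^{3/2}}+\frac{LR^2}{\delta\epsilon}\right)\tag{2}$$

iterations. The guarantee concerns a virtual iterate, recovered by a final uncompressed round. They leave open a comparable bound for the iterates actually computed.

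**Variance reduction and momentum.** DIANA [9] learns a shift that is subtracted before compression. EF21-SGDM [1] and EControl [2] make related ideas work with contraction compressors and stochastic gradients. Iosub and Levy [6] use double momentum to obtain a compression-free leading term for unbiased compressors, on a bounded domain that contains an unconstrained minimizer. EC-LSVRG [11] removes $\sigma$ by using the finite-sum structure, and its composite complexity scales as $L/(\delta^2\epsilon)$.

### 1.2. Contributions

(i) For the algorithm of [10] under its Assumption 2.1, we prove the complexity $O(LR^2/(\delta\epsilon)+\sigma^2R^2/(n\epsilon^2))$. Both terms improve on [10] by a factor $1/\delta$, and the middle term of (2) is absent. For TopK with separable $\psi$, both terms of [10, Theorem 1(i)] improve by the same factor.

(ii) We determine this algorithm's worst-case leading term, in both $n$ and $\delta$, in six settings (Theorems 1 and 3). In particular, the factor $\delta^{-1/2}$ is unavoidable if only contraction is assumed.

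(iii) For every contraction compressor, a momentum variant achieves (2) with $\delta^2$ replaced by $\sqrt\delta$ (Theorem 4). The bound holds for the average of the computed iterates and uses only the variance at $x^*$.

Our lower bounds concern the $1/\sqrt T$ term of the algorithm of [10]. We do not claim that our lower-order terms are optimal, and they are not accelerated.

The upper bounds compare the iterates with their own moving averages. Moving comparison points come from last-iterate analysis [13, 16]. The dyadic summation and the Hilbert-type matrix used for TopK adapt the Rademacher–Menshov theorem and Menshov's example [7]. The lower bounds use Lindley's recursion [8].

## 2. Gradient Compression Methods

Throughout, $Q$ is a *contraction compressor* with parameter $\delta\in(0,1]$:

$$\mathbb E\|v-Q(v)\|^2\le(1-\delta)\|v\|^2\quad\text{for all }v.$$

Each call uses fresh independent randomness. The map may depend on the node and the iteration.

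We call $Q$ *firm* if it also satisfies $\mathbb E\langle Q(v),v-Q(v)\rangle\ge0$. Scaled sign and truncated SVD are firm. For any contraction compressor $Q$, the map $Q/2$ is firm with parameter $\delta/2$.

We call $Q$ a *sparsifier* if it keeps a set of coordinates, possibly depending on $v$, and zeroes the others. TopK is a sparsifier with $\delta=K/d$. Every sparsifier is firm.

The following two conditions are those of [10].

**Assumption 2.1** *$\mathbb E[Q(v)]=\delta v$ for all $v$.*

This covers RandK and every unbiased compressor of relative variance $\omega$ after scaling by $\delta=1/(1+\omega)$.

**Assumption 2.2** *At each iteration, the compressor inputs $v_1,\dots,v_n$ satisfy $\|\sum_\tau(v_\tau-Q(v_\tau))\|^2\le(1-\delta)\|\sum_\tau v_\tau\|^2$.*

## 3. Error Compensated Proximal SGD

We first recall the method of [10]. Dropping the node index from a vector denotes its average over nodes.

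> **Algorithm 1: Error compensated proximal SGD [10]**
>
> Parameters: $\gamma>0$, $p\in[0,1]$. Initialization: $w^0=x^0$, $e_\tau^0=0$.
>
> For $k=0,1,\dots$:
>
> 1. Node $\tau$ draws $i_k^\tau\in[m]$ uniformly and independently, and forms $g_\tau^k=\nabla f^{(\tau)}_{i_k^\tau}(x^k)-\nabla f^{(\tau)}(w^k)$.
> 2. It sends $y_\tau^k=Q(e_\tau^k+\gamma g_\tau^k)$ and sets $e_\tau^{k+1}=e_\tau^k+\gamma g_\tau^k-y_\tau^k$.
> 3. All nodes set $x^{k+1}=\operatorname{prox}_{\gamma\psi}(x^k-y^k-\gamma\nabla f(w^k))$.
> 4. With probability $p$, set $w^{k+1}=x^k$. Otherwise set $w^{k+1}=w^k$. Gradients at each new reference point are sent uncompressed.

Let $\mathbb E_k$ denote expectation given everything before iteration $k$. Put $h_\tau^k=\mathbb E_kg_\tau^k$, $\xi_\tau^k=g_\tau^k-h_\tau^k$ and $\dot e^k=e^{k+1}-e^k$. Step 3 becomes

$$x^{k+1}=\operatorname{prox}_{\gamma\psi}\big(x^k-\gamma\nabla f(x^k)+\eta^k\big),\qquad\eta^k:=\dot e^k-\gamma\xi^k.\tag{3}$$

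The analysis in [10] pays $\|e^k\|^2$ at every iteration. We show that the cost is smaller when $e^k$ changes slowly.

**Assumption 3.1** *Every $f_i^{(\tau)}$ is convex and $L$-smooth.*

Let $D(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle$ and $D_0=D(x^0)$. Then $D(x)\le P(x)-P(x^*)$ and $D_0\le LR^2/2$. Write $\bar x^T=\frac1T\sum_{k=1}^Tx^k$ and $T_p=\min\{T,1/p\}$, with $T_0=T$. We call $\psi$ *separable* if $\psi(x)=\sum_i\psi_i(x_i)$.

**Theorem 1** *Let Assumption 3.1 hold, and take $(\kappa,\nu)$ from any row that applies.*

| Case | Condition besides contraction | $\kappa$ | $\nu$ | $\nu$ in [10] |
|---|---|---|---|---|
| (a) | Assumption 2.1 | $1$ | $1/n$ | $1/(n\delta)$ |
| (b) | sparsifier, separable $\psi$ | $1$ | $1$ | $1/\delta$ |
| (c) | sparsifier | $\log_2^2(2/\delta)$ | $\log_2^2(2/\delta)$ | $1/\delta$ |
| (d) | firm | $\delta^{-1/2}$ | $\delta^{-1/2}$ | $1/\delta$ |
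| (e) | Assumption 2.2 | $1/\delta$ | $1/(n\delta)$ | $1/(n\delta)$ |
| (f) | none | $1/\delta$ | $1/\delta$ | $1/\delta$ |

*There is an absolute constant $c>0$ such that, for all $T\ge1$, $p\in[0,1]$ and $\gamma\le c\delta/(\kappa L)$, Algorithm 1 satisfies*

$$\mathbb E[P(\bar x^T)-P(x^*)]\lesssim\frac{R^2}{\gamma T}+\gamma\nu\sigma^2+\frac{\gamma\kappa LD_0T_p}{\delta T}.\tag{4}$$

*Optimizing over this range of stepsizes gives*

$$\mathbb E[P(\bar x^T)-P(x^*)]\lesssim\frac{\kappa LR^2}{\delta T}+\frac{R\sqrt{\kappa LD_0T_p/\delta}}{T}+\frac{\sqrt\nu\,\sigma R}{\sqrt T}.\tag{5}$$

The bounds of [10, Theorem 1] correspond to $\kappa=1/\delta$. They follow from rows (e) and (f), using the AM–GM inequality when $p>0$. Rows (a)–(d) are the improvements.

For $p\ge\delta$, the first term of (5) dominates the second, which gives the following.

**Corollary 2** *In the setting of Theorem 1 with $p\ge\delta$, the expected error is at most $\epsilon\le LR^2$ after*

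$$T=O\left(\frac{\kappa LR^2}{\delta\epsilon}+\frac{\nu\sigma^2R^2}{\epsilon^2}\right)$$

*iterations.*

For RandK with $p=\delta$, each node therefore sends $O\big(dLR^2/\epsilon+\delta d\sigma^2R^2/(n\epsilon^2)\big)$ coordinates in expectation, reference gradients included. The noise term is $\delta$ times that of uncompressed proximal SGD at the same batch size. The bound of [10] shows no saving in this term.

The proof also covers the variance-reduced choice $g_\tau^k=\nabla f^{(\tau)}_{i_k^\tau}(x^k)-\nabla f^{(\tau)}_{i_k^\tau}(w^k)$, for which (4) and (5) hold with $\sigma=0$. This is EC-LSVRG [11] with uncompressed reference gradients. Its factor $\delta^{-2}$ thus improves to $\kappa/\delta$.

None of the six values of $\nu$ can be improved.

**Theorem 3** *There are absolute constants $c,C,\delta_0>0$ with the following property. Fix a row of Theorem 1, $n\ge1$, $\delta\le\delta_0$, $T\ge C/\delta$ and $\sigma,R>0$. Then there are a problem (1) with these parameters and a compressor, satisfying that row's condition, such that Algorithm 1 obeys*

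$$\mathbb E[P(\bar x^T)-P(x^*)]\ge c\,\frac{\sqrt\nu\,\sigma R}{\sqrt T}\qquad\text{for all }\gamma>0,\ p\in[0,1].$$

*The losses are linear and $\psi$ is the indicator of a polyhedral cone. In cases (b) and (c), the compressor is Top1 with an iteration-dependent tie-breaking rule. For $n=1$, breaking ties by smallest index suffices.*

## 4. Error Compensated Proximal SGD with Momentum

By Theorem 3, reaching $\sigma R/\sqrt{nT}$ for all compressors requires changing the algorithm. We let one slowly moving vector serve both as the shift and as the search direction. This combines the learned shift of [9] with momentum, in the spirit of [1, 2].

> **Algorithm 2: Error compensated proximal SGD with momentum**
>
> Parameters: $\gamma,\theta>0$. Initialization: $e_\tau^0=0$. The vector $s_\tau^0$ is the mean of $\lceil1/\theta\rceil$ independent stochastic gradients at $x^0$, sent uncompressed.
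>
> For $k=0,1,\dots$:
>
> 1. Node $\tau$ draws $i_k^\tau$ as before and forms $g_\tau^k=\nabla f^{(\tau)}_{i_k^\tau}(x^k)-s_\tau^k$.
> 2. It sends $y_\tau^k=Q(e_\tau^k+\gamma g_\tau^k)$ and sets $e_\tau^{k+1}=e_\tau^k+\gamma g_\tau^k-y_\tau^k$.
> 3. Set $x^{k+1}=\operatorname{prox}_{\gamma\psi}(x^k-\gamma s^k)$ and $s_\tau^{k+1}=s_\tau^k+\theta y_\tau^k/\gamma$.

Each iteration uses one sample and one compressed message per node. No full gradient is needed.

**Theorem 4** *Let Assumption 3.1 hold and let $Q$ be any contraction compressor. There is an absolute constant $c>0$ such that, for $\theta\le\delta/8$, $\gamma\le c\theta/L$ and $T\ge1/\theta$, Algorithm 2 satisfies*

$$\mathbb E[P(\bar x^T)-P(x^*)]\lesssim\frac{R^2}{\gamma T}+\gamma\sigma^2\Big(\frac1n+\frac\theta\delta\Big).\tag{6}$$

*For $\epsilon\le LR^2$, take $\theta=\min\{\delta/8,\sqrt{\delta L\epsilon}/\sigma\}$ and optimize $\gamma$. The expected error is then at most $\epsilon$ after*

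$$T=O\left(\frac{\sigma^2R^2}{n\epsilon^2}+\frac{\sqrt L\sigma R^2}{\sqrt\delta\,\epsilon^{3/2}}+\frac{LR^2}{\delta\epsilon}\right)$$

*iterations.*

The same proof applies to convex $L$-smooth $f^{(\tau)}$ with independent unbiased oracles of variance at most $\sigma^2$. On this class it improves the middle term of (2) by a factor $\delta^{-3/2}$. The result of [4] also permits nonconvex local functions with a convex average, which we do not treat.

## References

[1] I. Fatkhullin, A. Tyurin, and P. Richtárik. Momentum provably improves error feedback! *NeurIPS*, 2023.

[2] Y. Gao, R. Islamov, and S. U. Stich. EControl: Fast distributed optimization with compression and error control. *ICLR*, 2024.

[3] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. Accelerated distributed optimization with compression and error feedback. *arXiv:2503.08427*, 2025.

[4] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. Composite optimization with error feedback: the dual averaging approach. *ICLR*, 2026. arXiv:2510.03507.

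[5] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. *arXiv:2305.07612*, 2023.

[6] R. Iosub and K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. *arXiv:2612.32490*, 2026.

[7] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. AMS, 1989.

[8] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48, 1952.

[9] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. *arXiv:1901.09269*, 2019.

[10] X. Qian, H. Dong, P. Richtárik, and T. Zhang. Error compensated proximal SGD and RDA. *OPT Workshop on Optimization for Machine Learning*, 2020.

[11] X. Qian, H. Dong, P. Richtárik, and T. Zhang. Error compensated loopless SVRG, Quartz, and SDCA for distributed optimization. *arXiv:2109.10049*, 2021.

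[12] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

[13] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[14] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *arXiv:1909.05350*, 2019.

[15] S. Yang, D.-Y. Li, and L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. *arXiv:2604.09276*, 2026.

[16] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *arXiv:2307.11134*, 2023.

## Appendix A. Lemmas 5, 6, 7, and 8

Bold letters denote families over nodes, with $\|\mathbf v\|^2=\frac1n\sum_\tau\|v_\tau\|^2\ge\|v\|^2$. For a sequence, $\|v\|_T^2=\sum_{k=0}^{T-1}\mathbb E\|v^k\|^2$. Sums over $k$ run from $0$ to $T-1$ unless indicated. By induction, all vectors in both algorithms are square integrable.

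Put $\dot x^k=x^{k+1}-x^k$ and $a_\tau^k=\nabla f^{(\tau)}(x^k)-\nabla f^{(\tau)}(x^*)$. Define

$$S=\sum_{k=1}^T\mathbb E[P(x^k)-P(x^*)],\qquad A=\|\mathbf a\|_T^2,\qquad H=\|\mathbf h\|_T^2,$$

$$\Sigma=\|\boldsymbol\xi\|_T^2,\qquad G=\gamma^2(2H/\delta+\Sigma).$$

Assumption 3.1 gives the standard inequality

$$\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x)-\nabla f_i^{(\tau)}(x^*)\|^2\le2LD(x).\tag{7}$$

The average local variance at $x$ is therefore at most $2\sigma^2+4LD(x)$. Since the nodes sample independently,

$$A\le2L(D_0+S),\qquad\Sigma\le2T\sigma^2+4L(D_0+S),\qquad\|\xi\|_T^2=\Sigma/n.\tag{8}$$

For $\lambda\in[0,1]$, define moving averages started at the optimum:

$$z_\lambda^0=x^*,\qquad r_\lambda^k=x^{k+1}-z_\lambda^k,\qquad z_\lambda^{k+1}=z_\lambda^k+\lambda r_\lambda^k.$$

**Lemma 5** *Let $\gamma\le1/(2L)$. Suppose (3) holds with $\mathbb E_k\xi^k=0$ and any adapted square-integrable sequence $(e^k)$, where $e^0$ need not vanish. Put*

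$$\rho_\lambda^2=R^2+2\sum_k\mathbb E\langle\eta^k,r_\lambda^k\rangle,\qquad b^k=\mathbb E_k\dot e^k,\qquad E_\lambda=\mathbb E\|e^T\|^2+\lambda\|e\|_T^2.$$

*(i) For $\lambda\in[0,1]$,*

$$\rho_\lambda^2\ge\tfrac12\|\dot x\|_T^2+\lambda\|r_\lambda\|_T^2+\mathbb E\|x^T-z_\lambda^T\|^2,$$

*so $\rho_\lambda\ge0$ is well defined. Moreover $\rho_0^2\ge2\gamma S$.*

*(ii) For $\lambda>0$, $\rho_\lambda^2\lesssim R^2+\gamma^2\|\xi\|_T^2+\|\dot e\|_T^2+\|b\|_T^2/\lambda$.*

*(iii) For $\lambda>0$, $\rho_0\le\rho_\lambda+4\sqrt{E_\lambda}$.*

*(iv) If $\sum_{j=0}^T\mathbb E\|e^{\min\{j+t,T\}}-e^j\|^2\le tM^2$ for all integers $t\ge1$, then $\rho_{\lambda/2}\le\rho_\lambda+M$.*

**Lemma 6** *In both algorithms, $\mathbb E\|\mathbf e^T\|^2+\frac\delta2\|\mathbf e\|_T^2\le G$. If $Q$ is firm, then also $\|\mathbf y\|_T^2\le3G$ and $\|\dot e\|_T^2\lesssim G$.*

Below, a subscript $i$ on a vector denotes a coordinate, and $J\subseteq I$ ranges over integer subintervals.

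**Lemma 7** *Let $Q$ be a sparsifier, let $N=\lceil1/\delta\rceil$, and put*

$$W_{\tau,i}^k=(y_{\tau,i}^k)^2+\gamma^2N(h_{\tau,i}^k)^2+\gamma^2(\xi_{\tau,i}^k)^2.$$

*Then $\frac1n\sum_{\tau,i,k}\mathbb EW_{\tau,i}^k\lesssim G$. If $I=[j,j')\subseteq[0,T)$ has length at most $N$ and its endpoints are stopping times, then*

$$\mathbb E\max_{J\subseteq I}\Big(\Big|\sum_{k\in J}\gamma g_{\tau,i}^k\Big|^2+\Big|\sum_{k\in J}y_{\tau,i}^k\Big|^2\Big)\lesssim\mathbb E\sum_{k\in I}W_{\tau,i}^k.$$

**Lemma 8** *Let real numbers satisfy $x^{k+1}=x^k+u^k-q^k$ and $q^kx^{k+1}\ge0$ for $k\in I=[j,j')$. Put $\omega=\max_{J\subseteq I}|\sum_{k\in J}u^k|$ and $X=\max_{j\le k\le j'}|x^k-x^j|$. Then*

$$X^2\lesssim\omega^2+\sum_{k\in I}\big(q^kx^{k+1}+(\dot x^k)^2\big).$$

## Appendix B. Proofs of Lemmas 5, 6, 7, and 8

### B.1. Proof of Lemma 5

(i) By (3), $(\eta^k-\dot x^k)/\gamma-\nabla f(x^k)\in\partial\psi(x^{k+1})$. Convexity and smoothness give

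$$f(x^{k+1})-f(z)\le\langle\nabla f(x^k),x^{k+1}-z\rangle+\tfrac L2\|\dot x^k\|^2.$$

Hence, for every $z\in\operatorname{dom}\psi$,

$$2\gamma\big(P(x^{k+1})-P(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2-\tfrac12\|\dot x^k\|^2+2\langle\eta^k,x^{k+1}-z\rangle.$$

Take $z=z_\lambda^k$ and sum over $k$. Since $x^{k+1}-z_\lambda^{k+1}=(1-\lambda)r_\lambda^k$, we have

$$\|r_\lambda^k\|^2\ge\|x^{k+1}-z_\lambda^{k+1}\|^2+\lambda\|r_\lambda^k\|^2,$$

so the distances telescope. For $\lambda=0$, the summed left side has expectation $2\gamma S\ge0$. For $\lambda>0$ it is also nonnegative, because convexity gives

$$\lambda\sum_k\big(P(x^{k+1})-P(z_\lambda^k)\big)\ge\sum_k\big(P(z_\lambda^{k+1})-P(z_\lambda^k)\big)=P(z_\lambda^T)-P(x^*)\ge0.$$

Taking expectations proves (i).

(ii) The vector $r_\lambda^k-\dot x^k$ is known before iteration $k$, and $\mathbb E_k\eta^k=b^k$. Thus

$$\mathbb E\langle\eta^k,r_\lambda^k\rangle=\mathbb E\langle b^k,r_\lambda^k\rangle+\mathbb E\langle\eta^k-b^k,\dot x^k\rangle.$$

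By Cauchy–Schwarz, (i) and $\|\eta-b\|_T\le\|\eta\|_T$,

$$\rho_\lambda^2\le R^2+2\rho_\lambda\big(\|b\|_T/\sqrt\lambda+\sqrt2\|\eta\|_T\big).$$

Solving this quadratic inequality proves (ii).

(iii) We have $r_0^k-r_\lambda^k=z_\lambda^k-x^*$. This vector is known before iteration $k$ and vanishes at $k=0$. The noise therefore drops out, and summation by parts gives

$$\rho_0^2-\rho_\lambda^2=2\mathbb E\langle e^T,z_\lambda^T-x^*\rangle-2\lambda\sum_k\mathbb E\langle e^{k+1},r_\lambda^k\rangle.$$

By (i) and the triangle inequality through $x^T$, $(\mathbb E\|z_\lambda^T-x^*\|^2)^{1/2}\le\rho_\lambda+\rho_0$. So the right side is at most $4\sqrt{E_\lambda}(\rho_0+\rho_\lambda)$, which proves (iii).

(iv) Let $\mu=\lambda/2>0$. The difference $Z^k=z_\lambda^k-z_\mu^k$ satisfies $Z^0=0$ and $Z^{k+1}=(1-\mu)Z^k+\mu r_\lambda^k$. Therefore

$$\rho_\mu^2-\rho_\lambda^2=2\sum_k\mathbb E\langle\dot e^k,Z^k\rangle=2\mu\sum_{j=0}^{T-1}\mathbb E\langle r_\lambda^j,c^j\rangle,$$

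where

$$c^j=\sum_{k=j+1}^{T-1}(1-\mu)^{k-j-1}\dot e^k=\sum_{t\ge1}\mu(1-\mu)^{t-1}\big(e^{\min\{j+1+t,T\}}-e^{j+1}\big).$$

The last weights form a probability distribution with mean $1/\mu$. Jensen's inequality gives $\|c\|_T^2\le M^2/\mu$. By (i), $\rho_\mu^2\le\rho_\lambda^2+2M\rho_\lambda\le(\rho_\lambda+M)^2$. ∎

### B.2. Proof of Lemma 6

As in [10, 14], contraction and Young's inequality give

$$\mathbb E\|\mathbf e^{k+1}\|^2\le\Big(1-\frac\delta2\Big)\mathbb E\|\mathbf e^k\|^2+\frac{2\gamma^2}\delta\mathbb E\|\mathbf h^k\|^2+\gamma^2\mathbb E\|\boldsymbol\xi^k\|^2.\tag{9}$$

Summing proves the first claim. If $Q$ is firm, then $\mathbb E\|\mathbf y^k\|^2+\mathbb E\|\mathbf e^{k+1}\|^2\le\mathbb E\|\mathbf e^k+\gamma\mathbf g^k\|^2$. Expanding and summing yields

$$\|\mathbf y\|_T^2\le2\gamma\|\mathbf e\|_T\sqrt H+\gamma^2(H+\Sigma)\le3G.$$

The last claim follows from $\dot e^k=\gamma g^k-y^k$. ∎

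### B.3. Proof of Lemma 7

The bound on the sum of the $W_{\tau,i}^k$ follows from Lemma 6. For the second claim, suppress $\tau$ and $i$. For every $J\subseteq I$,

$$\Big|\sum_{k\in J}g^k\Big|\le\sum_{k\in I}|h^k|+2\max_{l\in I}\Big|\sum_{k=j}^l\xi^k\Big|.$$

Cauchy–Schwarz and Doob's $L^2$ maximal inequality give the claim for $g$.

If the coordinate is never selected during $J$, then $\sum_{k\in J}y^k=0$. Otherwise, let $k_1$ and $k_2$ be its first and last selection times in $J$. The error in this coordinate is zero after each selection, so

$$\sum_{k\in J}y^k=y^{k_1}+\gamma\sum_{k=k_1+1}^{k_2}g^k.$$

Since $(y^{k_1})^2\le\sum_{k\in I}(y^k)^2$, the claim for $y$ follows. ∎

### B.4. Proof of Lemma 8

By symmetry, assume $x^j\ge0$. Steps that end at a positive value have $q^k\ge0$, and steps that end at a negative value have $q^k\le0$. Summing over the current run of steps of one sign gives $-\omega\le x^k\le x^j+\omega$ throughout.

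We may assume $X>8\omega$. Then $X$ is attained by a decrease, so $x^j\ge X-\omega\ge7X/8$. Let $l$ be the first index with $x^{l+1}\le x^j-X/2$. For $j\le k<l$ we have $x^{k+1}>3X/8$. Hence

$$\frac X2\le x^j-x^{l+1}\le\omega+\frac8{3X}\sum_{k\in I}q^kx^{k+1}+|\dot x^l|.$$

Using $\omega<X/8$ and solving for $X$ finishes the proof. ∎

## Appendix C. Proof of Theorem 1

We show in each case that

$$\rho_0^2\lesssim R^2+\gamma^2(\kappa H/\delta+\nu\Sigma).\tag{10}$$

Parts (ii) and (iii) of Lemma 5 give, for every $\lambda\in(0,1]$,

$$\rho_0^2\lesssim R^2+\gamma^2\Sigma/n+\|\dot e\|_T^2+\|b\|_T^2/\lambda+E_\lambda.\tag{11}$$

We always have $\|b\|_T\le\|\dot e\|_T$.

**Case (a).** Contraction and Assumption 2.1 imply $\mathbb E\|Q(v)-\delta v\|^2\le\delta\|v\|^2$. Hence

$$e^{k+1}=(1-\delta)(e^k+\gamma h^k)+\chi^k,$$

where $\chi^k$ is an average of $n$ conditionally independent centered vectors. By Lemma 6,

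$$\|\chi\|_T^2\le\frac1n\big(\gamma^2\Sigma+\delta\|\mathbf e+\gamma\mathbf g\|_T^2\big)\lesssim\frac Gn\lesssim G':=\gamma^2\Big(\frac H\delta+\frac\Sigma n\Big).$$

Young's inequality gives

$$\mathbb E\|e^{k+1}\|^2\le(1-\delta/2)\mathbb E\|e^k\|^2+(2\gamma^2/\delta)\mathbb E\|h^k\|^2+\mathbb E\|\chi^k\|^2,$$

so $E_\delta\lesssim G'$. Since $b^k=-\delta e^k+(1-\delta)\gamma h^k$, we get $\|b\|_T^2\lesssim\delta G'$. Also $\|\dot e\|_T^2=\|b\|_T^2+\|\chi\|_T^2\lesssim G'$. Now (11) with $\lambda=\delta$ gives (10).

**Case (b).** Translate so that $x^*=0$. Put

$$q^k=\eta^k-\gamma a^k-\dot x^k\in\gamma\big(\partial\psi(x^{k+1})+\nabla f(x^*)\big).$$

Since $-\nabla f(x^*)\in\partial\psi(0)$ and each $\partial\psi_i$ is monotone, $q_i^kx_i^{k+1}\ge0$ for every $i$. Furthermore,

$$2\langle\eta^k,x^{k+1}\rangle=\|x^{k+1}\|^2-\|x^k\|^2+\|\dot x^k\|^2+2\gamma\langle a^k,x^{k+1}\rangle+2\langle q^k,x^{k+1}\rangle.$$

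Cocoercivity gives $\langle a^k,x^{k+1}\rangle\ge\|a^k\|^2/L-\|a^k\|\|\dot x^k\|\ge-L\|\dot x^k\|^2/4$. Summing,

$$\sum_k\mathbb E\langle q^k,x^{k+1}\rangle+\|\dot x\|_T^2\lesssim\rho_0^2.\tag{12}$$

Let $N=\lceil1/\delta\rceil$. By Lemma 6 and averaging, some residue class $\mathcal C\subseteq[0,T)$ modulo $N$ satisfies $\sum_{k\in\mathcal C}\mathbb E\|\mathbf e^k\|^2\le2G$.

For each pair $(\tau,i)$, partition $[0,T)$ into intervals $I=[j,j')$. Cut at the points of $\mathcal C$, and after every iteration in which node $\tau$ selects coordinate $i$. The endpoints are stopping times and the lengths are at most $N$. The left endpoint $j(k)$ of the interval containing $k$ is known before iteration $k$.

Suppress $\tau,i$ on $e,h,\xi,y$, and $i$ on $x$. We have $\mathbb E[\xi^kx^{j(k)}]=0$ and $\dot e^k-\gamma\xi^k=\gamma h^k-y^k$. Summation by parts over the intervals gives

$$\begin{aligned}\mathbb E\sum_k(\dot e^k-\gamma\xi^k)x^{k+1}&=\mathbb E\Big[e^Tx^T+\sum_k(\gamma h^k-y^k)(x^{k+1}-x^{j(k)})-\sum_Ie^{j'}(x^{j'}-x^j)\Big]\\&\le\mathbb E\Big[e^Tx^T+\sum_IY_IX_I\Big].\end{aligned}\tag{13}$$

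Here

$$X_I=\max_{j\le k\le j'}|x^k-x^j|,\qquad Y_I=\gamma\sum_{k\in I}|h^k|+|y^{j'-1}|+|e^{j'}|,$$

and we used that $y^k$ can be nonzero only at the last iteration of an interval.

The error $e^{j'}$ vanishes unless $j'\in\mathcal C\cup\{T\}$. Lemma 6 and the choice of $\mathcal C$ therefore give

$$\frac1n\sum_\tau\mathbb E\sum_{i,I}Y_I^2\lesssim G.$$

To bound $X_I$, apply Lemma 8 in coordinate $i$ with

$$u^k=\eta_i^k-\gamma a_i^k=\frac1n\sum_{\tau'}(\gamma h_{\tau',i}^k-y_{\tau',i}^k)-\gamma a_i^k.$$

Fix $\tau$, and apply Lemma 7 to every node $\tau'$ on the intervals of $(\tau,i)$. With Jensen's inequality, this gives

$$\mathbb E\sum_{i,I}\omega_I^2\lesssim G+\gamma^2NA.$$

By (8), $\gamma L\le\delta$ and $2\gamma S\le\rho_0^2$, we have $\gamma^2NA\lesssim R^2+\rho_0^2$. Lemma 8 and (12) now yield

$$\mathbb E\sum_{i,I}X_I^2\lesssim G+R^2+\rho_0^2.$$

Sum (13) over $i$, average over $\tau$, and apply Cauchy–Schwarz. The terminal term is at most $\sqrt G\rho_0$ by Lemmas 5(i) and 6. We obtain

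$$\rho_0^2\lesssim R^2+\sqrt G\,(\sqrt G+R+\rho_0).$$

Thus $\rho_0^2\lesssim R^2+G$, which is (10).

**Case (c).** We verify the hypothesis of Lemma 5(iv) with $M^2\lesssim G$. For $t\le N=\lceil1/\delta\rceil$, apply Lemma 7 to each window $[j,\min\{j+t,T\})$, using $\dot e_\tau^k=\gamma g_\tau^k-y_\tau^k$. Each iteration lies in at most $t$ windows, so the total is $O(tG)$. For $t>N$, Lemma 6 bounds the total by

$$4\sum_{k=0}^T\mathbb E\|e^k\|^2+2t\,\mathbb E\|e^T\|^2\lesssim tG.$$

Lemmas 5(ii) and 6 give $\rho_1\lesssim R+\sqrt G$. Halve $\lambda$ a total of $\lceil\log_2(1/\delta)\rceil$ times. Then $\lambda\le\delta$, so $E_\lambda\le2G$. Parts (iii) and (iv) of Lemma 5 give $\rho_0\lesssim R+\log_2(2/\delta)\sqrt G$.

**Case (d).** Use (11) with $\lambda=\sqrt\delta$. By Lemma 6, every term other than $R^2$ is $O(G/\sqrt\delta)$.

**Cases (e) and (f).** Use (11) with $\lambda=1$ and $\|\dot e\|_T^2\le4E_1$. In case (f), Lemma 6 gives $E_1\le2G/\delta$. In case (e), inequality (9) also holds for the averages $e,h,\xi$. This gives $E_1\lesssim\gamma^2(H/\delta^2+\Sigma/(n\delta))$.

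**Conclusion.** Unrolling $\mathbb ED(w^{k+1})=(1-p)\mathbb ED(w^k)+p\,\mathbb ED(x^k)$ gives $\sum_k\mathbb ED(w^k)\le T_pD_0+D_0+S$. By (7),

$$H\le4L\sum_k\mathbb E[D(x^k)+D(w^k)]\lesssim L(S+T_pD_0).\tag{14}$$

Insert (8) and (14) into (10), and use $\nu\le\kappa$:

$$2\gamma S\le\rho_0^2\lesssim R^2+\gamma^2\nu T\sigma^2+\frac{\gamma^2\kappa L}\delta(S+T_pD_0).$$

The quantity $S$ is finite by Lemma 5(i). For small enough $c$, the term containing $S$ on the right can be absorbed into the left side. Convexity gives $\mathbb E[P(\bar x^T)-P(x^*)]\le S/T$, which proves (4). Minimizing over $\gamma$ proves (5).

For the variance-reduced estimator, $h_\tau^k$ is unchanged, and (7) bounds $\Sigma$ by the right side of (14). The same argument then applies with $\sigma=0$. ∎

## Appendix D. Proof of Theorem 3

**A common construction.** Take a distinguished coordinate $x_\circ$ and orthonormal vectors $u_l$ supported on the other coordinates. Let $\psi$ be the indicator of the cone

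$$\{x: x_\circ\ge0,\ \langle u_l,x\rangle\ge0\text{ for all }l\}.$$

Set

$$f^{(\tau)}(x)=\beta_0x_\circ+\beta\sum_l\langle u_l,x\rangle,\qquad\beta_0=\sigma\sqrt{\nu/T},$$

where $\beta>0$ is chosen below and does not depend on $\gamma$. The components $f_i^{(\tau)}$ add centered linear noise that does not involve $x_\circ$. Start at $x_\circ^0=R$ with all other coordinates zero, and take $x^*=0$.

Then $g_\tau^k=\xi_\tau^k$ for every $p$. The compressor input is zero in coordinate $\circ$, and our compressors leave no residual there. So $x_\circ^k=(R-k\gamma\beta_0)_+$. Projection acts separately in each direction $u_l$:

$$\langle u_l,x^{k+1}\rangle=\big(\langle u_l,x^k-y^k\rangle-\gamma\beta\big)_+.$$

Consequently, for $0\le t\le k$,

$$\langle u_l,x^k\rangle\ge\langle u_l,V\rangle_+-t\gamma\beta,\qquad V:=-\sum_{j=k-t}^{k-1}y^j=e^k-e^{k-t}-\gamma\sum_{j=k-t}^{k-1}\xi^j.\tag{15}$$

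It suffices to prove that

$$\beta\sum_l\mathbb E\langle u_l,x^k\rangle\gtrsim\gamma\nu\sigma^2\quad\text{for a constant fraction of }k\in[1,T].\tag{16}$$

Indeed, $P$ is linear and nonnegative on the cone. If $\gamma\beta_0T\le R/2$, coordinate $\circ$ contributes at least $\beta_0R/2$ to $P(\bar x^T)$. Otherwise (16) gives $\mathbb EP(\bar x^T)\gtrsim\gamma\nu\sigma^2\ge\beta_0R/2$.

**Case (f).** Use two further coordinates, $u_1=(1,0)$, and equiprobable noise $(0,\pm\sigma)$ on every node. With $\operatorname{sgn}0=1$, define

$$v-Q(v)=\big(-\operatorname{sgn}(v_1)\sqrt{1-\delta}\,\|v\|,\ 0\big).$$

Every node has $e_\tau^k=((-1)^k\alpha_k,0)$, where $\alpha_0=0$ and $\alpha_{k+1}^2=(1-\delta)(\alpha_k^2+\gamma^2\sigma^2)$. Thus $\alpha_k\ge\gamma\sigma/(2\sqrt\delta)$ for $k\ge1/\delta$. Take $\beta=\sigma/(4\sqrt\delta)$. Then (15) with even $k$ and $t=1$ gives (16).

**Case (e).** Use the same compressor. Give node 1 noise of size $\sqrt n\sigma$ and the other nodes none. Only one compressor input is nonzero, so Assumption 2.2 holds. By positive homogeneity, the averaged messages are those of a single node with noise level $\sigma/\sqrt n$. Case (f) now gives (16).

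**Case (a).** Let $Q(v)=v$ with probability $\delta$, and $Q(v)=0$ otherwise. The reduction in case (e) lets us assume $n=1$. Use one further coordinate with noise $\pm\sigma$. Then $\mathbb E|e^k|^2\le\gamma^2\sigma^2/\delta$.

The positive part of a sum of $t$ independent signs has mean at least $\sqrt t/4$, by Hölder's inequality and the fourth-moment bound $3t^2$. Take $t=\lceil256/\delta\rceil$ and $\beta=\sigma/(16\sqrt t)$. For $k\ge t$, (15) gives

$$\mathbb E\langle u_1,x^k\rangle\ge\gamma\sigma\sqrt t\Big(\frac14-\frac18-\frac1{16}\Big),$$

which proves (16).

**Case (d).** Use three further coordinates, written $v=(z,s)\in\mathbb C\times\mathbb R$. Let $u_1$ be the real direction of $z$, and let the noise be $(0,\pm\sigma)$ on every node. Put $N=\lfloor\delta^{-1/2}\rfloor$ and $\phi=\pi/(2N)$, so that $\delta\le\sin^2\phi\le\pi^2\delta$. With $\arg0=0$, define

$$v-Q(v)=\Big(\sqrt{|z|^2\cos^2\phi+\tfrac29s^2}\ \exp\big(\mathrm i(\arg z+\phi)\big),\ \frac s3\Big).$$

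This residual has squared norm $|z|^2\cos^2\phi+s^2/3\le(1-\delta)\|v\|^2$. Its inner product with $v$ is at least its squared norm. So $Q$ is a firm contraction compressor.

Write $e_\tau^k=(z_k,s_k)$. By induction, $|s_k|\le\gamma\sigma/2$, so the last coordinate of every compressor input has modulus at least $\gamma\sigma/2$. Hence

$$|z_{k+1}|^2\ge|z_k|^2\cos^2\phi+\gamma^2\sigma^2/18.$$

It follows that $|z_k|\ge\gamma\sigma/(20\sqrt\delta)$ for $k\ge1/\delta$. Moreover, $z_k$ has argument $k\phi$ on every node.

For $k\ge2/\delta$ with $\cos k\phi\ge0$, choose $0\le t<4N$ with $\cos((k-t)\phi)=-1$. Take $\beta=\sigma/160$. Then (15) gives $\langle u_1,x^k\rangle\ge\gamma\sigma/(40\sqrt\delta)$, which proves (16).

**Cases (b) and (c).** Use $N=\lfloor1/\delta\rfloor-1$ further coordinates, indexed modulo $N$. Top1 then has contraction parameter at least $\delta$. Write $\mathbf 1_J$ for the indicator vector of $J$.

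*The basis.* Put $\ell=1$ in case (b) and $\ell=\ln N$ in case (c). We need an orthonormal basis such that, for all $l$ and all integers $t\in[N/4,N/2]$,

$$\langle u_l,\mathbf1\rangle=-1,\qquad\|u_l\|_1\le2\ell,\qquad\langle u_l,\,t\mathbf1-N\mathbf1_{[l,l+t)}\rangle\ge N\ell/8.\tag{17}$$

In case (b), take $u_l=-\mathbf1_{\{l\}}$, which makes $\psi$ separable. In case (c), take

$$u_{l,i}=-\frac1N\Big(1+\cot\frac{\pi(i-l+1/2)}N\Big).$$

The cotangents sum to zero over $i$, which gives the first relation in (17). The identity $\cot x\cot y=\cot(x-y)(\cot y-\cot x)-1$ gives orthogonality. The vectors have equal norms, and Parseval's identity for $\mathbf1$ shows that this norm is one.

For $N\ge16$, the bound $\cot x\le1/x$ on $(0,\pi/2]$ gives $\|u_l\|_1\le1+\frac2\pi(2+\ln N)\le2\ln N$. Since $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$, the last inner product in (17) is

$$\sum_{i=0}^{t-1}\cot\frac{\pi(i+1/2)}N\ge\frac N4\ln\frac N4\ge\frac N8\ln N.$$

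*The noise.* Put $B=1536$, $m=BN$ and $\alpha=\gamma\sigma\sqrt{B/2}$. On every node, the noise equals $\pm\sigma\sqrt{B/2}\,\mathbf1$ with probability $1/m$ each, and is zero otherwise. Its variance is $\sigma^2$. Call a nonzero draw a *burst*. Choose $\beta=\alpha\ell/(16BN\gamma)$, which does not depend on $\gamma$.

At iteration $k$, Top1 selects coordinate $k\bmod N$ if that entry is positive and of maximal modulus. Otherwise it selects the smallest index of maximal modulus.

*Isolated bursts.* Fix a node. Suppose a burst at time $s$ meets zero error and no other burst follows. For $0<k-s\le N$, the error at time $k$ is

- $\alpha(\mathbf1-\mathbf1_{[s,k)})$ for a positive burst;
- $-\alpha(\mathbf1-\mathbf1_{[0,k-s)})$ for a negative burst.

It is zero afterwards. Let $\hat e^k$ be the sum of these isolated responses over all bursts before $k$.

For $k\ge N$, negative bursts contribute a vector to $\mathbb E\hat e^k$ that does not depend on $k$. Positive bursts contribute $\frac\alpha m((k-1-i)\bmod N)$ in coordinate $i$. Hence, for $k\ge2N$ and $t\le N$,

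$$\mathbb E\hat e^k-\mathbb E\hat e^{k-t}=\frac\alpha m\big(t\mathbf1-N\mathbf1_{[k-t,k)}\big).\tag{18}$$

*Overlapping bursts.* Any $N$ consecutive burst-free iterations clear the error. Let $Z$ count the bursts since the last such run before $k$, treating negative times as burst-free. Scanning backwards gives $\Pr(Z\ge z)\le(2/B)^z$.

If $Z\le1$, then $e_\tau^k=\hat e^k$. In general, both vectors have sup norm at most $\alpha Z$. Therefore

$$\mathbb E\|e_\tau^k-\hat e^k\|_\infty\le2\alpha\,\mathbb E[Z\mathbf 1_{Z\ge2}]\le24\alpha/B^2.\tag{19}$$

The nodes are identically distributed, so $\mathbb Ee^k=\mathbb Ee_\tau^k$. Take $k\ge2N$, $t\in[N/4,N/2]$ and $l\equiv k-t$. Combining (15) and (17)–(19),

$$\mathbb E\langle u_l,x^k\rangle\ge\frac{\alpha\ell}{8B}-\frac{96\alpha\ell}{B^2}-\frac{\alpha\ell}{32B}=\frac{\alpha\ell}{32B}.$$

There are $\Omega(N)$ such indices $l$, and $\beta N\alpha\ell\gtrsim\gamma\sigma^2\ell^2$. This proves (16).

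*The smallest-index rule for $n=1$.* Fix $k\ge2N$. With probability at least $\lfloor N/2\rfloor m^{-1}(1-4/B)\gtrsim1$, the window $[k-2N,k)$ contains exactly one burst, which is positive and occurs at some $s\in[k-N,k-N/2]$.

On this event, $y^j=\alpha\mathbf1_{\{j-s\}}$ for $s\le j<k$. For $t\in[N/4,N/2]$ and $l=k-t-s$, we get $V=-\alpha\mathbf1_{[l,l+t)}$. By (17), $\langle u_l,V\rangle\ge\alpha\ell/8$. Then (15) again gives (16). ∎

## Appendix E. Proof of Theorem 4

Here $h_\tau^k=\nabla f^{(\tau)}(x^k)-s_\tau^k$. Define

$$v_\tau^k=s_\tau^k+\frac\theta\gamma e_\tau^k-\nabla f^{(\tau)}(x^*),\qquad u_\tau^k=a_\tau^k+\frac\theta\gamma e_\tau^k.$$

Then $h_\tau^k=u_\tau^k-v_\tau^k$, and

$$v_\tau^{k+1}=v_\tau^k+\theta g_\tau^k=(1-\theta)v_\tau^k+\theta u_\tau^k+\theta\xi_\tau^k.$$

Using convexity of the squared norm and summing over $k$ gives

$$\mathbb E\|v^T\|^2+\theta\|v\|_T^2\le\mathbb E\|v^0\|^2+\theta\|u\|_T^2+\theta^2\|\xi\|_T^2.\tag{20}$$

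This holds both for the averages and for the bold families.

**Local estimates.** Let $U=\|\mathbf u\|_T^2$. Lemma 6 and the bold version of (20) give

$$U\le2A+\frac{8\theta^2}{\delta^2}H+\frac{4\theta^2}\delta\Sigma,\qquad H\le4U+\frac2\theta\mathbb E\|\mathbf v^0\|^2+2\theta\Sigma.$$

Since $32\theta^2/\delta^2\le1/2$, substituting the second bound into the first yields

$$U\lesssim A+\frac\theta{\delta^2}\mathbb E\|\mathbf v^0\|^2+\frac{\theta^2}\delta\Sigma.\tag{21}$$

**The averaged recursion.** We have $x^k-\gamma s^k=x^k-\gamma\nabla f(x^k)+\gamma g^k-\gamma\xi^k$. So (3) holds with $\gamma v^k/\theta$ in place of $e^k$. The increments of this sequence are $\gamma g^k$, with conditional mean $\gamma h^k$.

Apply (11) to this sequence with $\lambda=\theta$. Use $h=u-v$, the averaged version of (20), and then (21). With $\nu=1/n+\theta/\delta$, this gives

$$\begin{aligned}2\gamma S&\lesssim R^2+\gamma^2\Big(\frac\Sigma n+\frac U\theta+\frac{\mathbb E\|v^0\|^2}{\theta^2}\Big)\\&\lesssim R^2+\gamma^2\Big(\nu\Sigma+\frac A\theta+\frac{\mathbb E\|v^0\|^2}{\theta^2}+\frac{\mathbb E\|\mathbf v^0\|^2}{\delta^2}\Big).\end{aligned}\tag{22}$$

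**Initialization.** The average local variance at $x^0$ is at most $2\sigma^2+2L^2R^2$. The initial minibatches therefore give

$$\mathbb E\|\mathbf v^0\|^2\le3L^2R^2+2\theta\sigma^2,\qquad\mathbb E\|v^0\|^2\le3L^2R^2+2\theta\sigma^2/n.$$

Since $\gamma L\le\theta\le\delta$ and $T\ge1/\theta$, these two terms contribute $O(R^2+\gamma^2\nu T\sigma^2)$ to (22). By (8) and $\nu\le2$,

$$2\gamma S\lesssim R^2+\gamma^2\nu T\sigma^2+\frac{\gamma^2L}\theta S.$$

For small enough $c$, the last term is absorbed into the left side. This proves (6).

Optimizing $\gamma\le c\theta/L$ gives the error bound $O\big(LR^2/(\theta T)+\sigma R\sqrt{\nu/T}\big)$. It therefore suffices to take $T$ a large constant multiple of

$$\frac{LR^2}{\theta\epsilon}+\frac{\sigma^2R^2}{n\epsilon^2}+\frac{\theta\sigma^2R^2}{\delta\epsilon^2}.$$

This is at least $1/\theta$ when $\epsilon\le LR^2$. Substituting $\theta=\min\{\delta/8,\sqrt{\delta L\epsilon}/\sigma\}$ gives the stated complexity. ∎
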